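# The Price of Scale Invariance in Principal Component Analysis: One Subspace for All Systems of Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much variance a scale-invariant form of principal component analysis must give up. The benchmark is $k$-component covariance PCA of $p$ variables, recomputed in each system of units. A single unit-free subspace must compete with all of these fits at once.

With exactly $k$ components, the best possible ratio of residual variances satisfies
$$
\frac{N^2}{\log^{10}N}\ \lesssim\ \Pi(p,k,k)\ \le\ \frac{1}{\sin^2(\pi/2N)},\qquad N=\binom pk .
$$
The upper bound is exact for lines and hyperplanes. It is achieved by an extension of diagonal regression to every rank. Invariant PCA (IPCA), by contrast, has an infinite ratio even when it keeps $p-2$ components.

A few extra components remove almost all of the cost. For every $K\ge2$, the number of scale-invariant components necessary and sufficient for ratio $K$ is
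$$
\Theta\!\left(k\,\frac{\log(Kp)}{\log(Kk)}\right).
$$
We also give an exact formula for the worst-case ratio of any $k$-dimensional subspace in terms of finitely many ordinary regressions.

**Keywords:** principal component analysis, scale invariance, diagonal regression, low-rank approximation, minimax approximation, plank problems.

## 1 Introduction

Principal component analysis (PCA) fits the subspace that leaves the least residual variance. Both the subspace and the residual depend on the units of measurement. An analyst who cannot defend one choice of units would like a fit that is good in all of them.

The usual response is to standardise. Leznik (2026a) places it within Metric-Aware PCA (MAPCA), the eigenproblem $\Sigma w=\lambda Mw$, and shows that the solutions are scale invariant exactly when the metric $M$ rescales like the covariance. The choice $M=\operatorname{diag}(\Sigma)$ gives IPCA, which Leznik (2026b) characterises among linear diagonal metrics. The motivation for this programme is that invariance need not come at the expense of preserved variance. Its theorems concern invariance, however, and do not bound the variance lost.

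We settle that question for all scale-invariant methods together. Three results make up the answer.

1. For a $k$-dimensional subspace, the worst units are those in which PCA degenerates to a regression of one variable on $k$ others (Theorem 7).
2. With $k$ components, the price of invariance is bounded independently of the data. It equals $\binom pk^{2-o(1)}$ as $p\to\infty$, uniformly in $k$ (Theorems 10 and 12).
3. A constant ratio takes $\Theta(k\log p/\log(2k))$ components (Theorems 14 and 15). When $p$ is polynomial in $k$, ratio $1+\varepsilon$ is achieved with $O(k/\varepsilon)$ components.

Section 2 fixes notation and Section 3 defines the price. Sections 4 and 5 treat exactly $k$ components and more than $k$ components. Section 6 discusses earlier work, Section 7 gives a small example, and Section 8 lists open questions.

## 2 Background and Notation

Throughout, $1\le k<p$. We use the following notation.

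- $\Sigma$ is a $p\times p$ covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. When $\Sigma\succ0$, we put $D=\operatorname{diag}(\Sigma)$ and $R=D^{-1/2}\Sigma D^{-1/2}$.
- $X$ is any matrix with $X^\top X=\Sigma$. Its columns $x_1,\dots,x_p$ are the *variables*.
- $C=\operatorname{diag}(c_1,\dots,c_p)$, with all $c_i>0$, is a change of units.
- For $S\subset\{1,\dots,p\}$, $\Sigma_S$ is the principal submatrix and $F_S=\operatorname{span}\{x_i:i\in S\}$. The least-squares error variance of variable $j$ given $S$ is $\sigma^2_{j|S}=\operatorname{dist}(x_j,F_S)^2$.
- $P_U$ is the orthogonal projector onto $U$, and $e_r(\cdot)$ is the sum of the principal $r\times r$ minors of a matrix.
- $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

The residual variance of a subspace $U\subset\mathbb R^p$ is $L(U,\Sigma)=\operatorname{Tr}((I-P_U)\Sigma)$. Covariance PCA attains
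$$
\tau_k(\Sigma)=\sum_{j>k}\lambda_j=\min_{\dim U=k}L(U,\Sigma)=\min_{\dim F\le k}\sum_i\operatorname{dist}(x_i,F)^2. \tag{1}
$$

If $W$ holds the leading MAPCA eigenvectors, the *fitted subspace* is the range of the loading matrix $\Sigma W$. For IPCA it is $D^{1/2}$ times a leading eigenspace of $R$.

## 3 The Price of Scale Invariance

### 3.1 General Formulation

**Definition 1 (Price).** A *scale-invariant rule with $m$ components* assigns to each $\Sigma\succ0$ an $m$-dimensional subspace $U(\Sigma)$, with $U(C\Sigma C)=C\,U(\Sigma)$ for all $C$. Its *ratio* is
$$
\sup_{\Sigma\succ0}\frac{L(U(\Sigma),\Sigma)}{\tau_k(\Sigma)}.
$$
The *price* $\Pi(p,k,m)$ is the infimum of the ratio over all such rules.

For a single subspace, let $\rho_k(U,\Sigma)$ be the least finite $K\ge0$ such that
$$
L(CU,C\Sigma C)\le K\,\tau_k(C\Sigma C)\qquad\text{for all }C,
$$
and let it be $\infty$ if there is none.

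**Proposition 2 (Reduction to One Covariance Matrix).**

(i) $\Pi(p,k,m)=\sup_{\Sigma\succeq0}\min_{\dim U=m}\rho_k(U,\Sigma)$, and some rule attains this value.

(ii) Every scale-invariant rule is the fitted subspace of MAPCA for a metric satisfying $M(C\Sigma C)=C\,M(\Sigma)\,C$.

*Proof.* (i) Each set $\{(U,\Sigma):\rho_k(U,\Sigma)\le K\}$ is closed, and the Grassmannian is compact. Hence the minimum is attained, and admitting singular $\Sigma$ does not increase the supremum. The ratio of a rule equals $\sup_{\Sigma\succ0}\rho_k(U(\Sigma),\Sigma)$, which gives one inequality. For the other, choose a minimiser $U_R$ for each correlation matrix and set $U(\Sigma)=D^{1/2}U_R$.

(ii) Let $A$ be a basis matrix of $U(\Sigma)$, and put $M=\Sigma-\frac12A(A^\top\Sigma^{-1}A)^{-1}A^\top$. This matrix is positive definite, does not depend on the basis, and transforms as required. The generalised eigenvalues are $2$, with eigenvectors $\Sigma^{-1}A$, and otherwise $1$. ∎

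**Remark 3 (Subspaces and scores).** The unit-free object here is the fitted subspace, or equivalently the system of fitted linear relations $U^\perp$. Observations are projected onto it in the units at hand. No finite ratio is possible if $m<p$ linear scores must also be unit-free. Some variable $x_i$ lies outside the span of those scores, and letting $c_i\to\infty$ makes the linear reconstruction error diverge while $\tau_k(C\Sigma C)$ stays bounded.

### 3.2 A Necessary Condition and IPCA

All our lower bounds rest on one inequality.

**Lemma 4 (Relation Inequality).** Suppose that $\rho_k(U,\Sigma)\le K<\infty$. Then for every $w\in U^\perp$ and every subspace $F$ of dimension at most $k$,
$$
\|Xw\|\le\sqrt K\sum_i|w_i|\operatorname{dist}(x_i,F). \tag{2}
$$

*Proof.* Write $d_i=\operatorname{dist}(x_i,F)$. Since $C^{-1}w\perp CU$, equation (1) gives
$$
\|Xw\|^2\le\|C^{-1}w\|^2\,L(CU,C\Sigma C)\le K\Big(\sum_i w_i^2/c_i^2\Big)\Big(\sum_i c_i^2d_i^2\Big).
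$$
Take $c_i^2=(|w_i|+\eta)/(d_i+\eta)$ and let $\eta\downarrow0$. ∎

**Proposition 5 (IPCA Has Infinite Ratio).** For every $k\ge1$ and $m\le p-2$, IPCA with $m$ components has infinite ratio.

*Proof.* Let the first $p-1$ standardised variables have pairwise correlation $-1/p$, and let the last be uncorrelated with them. The eigenvalues of $R$ are $1+1/p$ with multiplicity $p-2$, then $1$, then $2/p$. The leading eigenspace has last coordinate zero, so the last coordinate vector lies in $U^\perp$. This violates (2) for $F=\operatorname{span}(x_p)$ and every finite $K$. ∎

The failure does not depend on exact zeros or ties. The leading $(p-2)$-dimensional eigenspace varies continuously near this $R$, and $\rho_k$ is lower semicontinuous. So the ratio exceeds any given bound on an open set of correlation matrices.

## 4 Scale Invariance with $k$ Components

### 4.1 The Worst System of Units

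For a family $\mathcal F$ of $(k+1)$-sets, let $\partial\mathcal F$ be the family of $k$-sets contained in some member of $\mathcal F$.

**Lemma 6 (Shadow Inequality).** For every such family and every $\Sigma\succeq0$,
$$
\sum_{T\in\mathcal F}\det\Sigma_T\le\tau_k(\Sigma)\sum_{S\in\partial\mathcal F}\det\Sigma_S .
$$

*Proof.* Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$. Write $u_I=\bigwedge_{i\in I}u_i$ and $\lambda_I=\prod_{i\in I}\lambda_i$. Let $P$ and $P'$ be the projections of the exterior algebra onto the coordinates indexed by $\mathcal F$ and $\partial\mathcal F$. By Cauchy–Binet,
$$
\sum_{T\in\mathcal F}\det\Sigma_T=\sum_{|J|=k+1}\lambda_J\|Pu_J\|^2,\qquad
\sum_{S\in\partial\mathcal F}\det\Sigma_S=\sum_{|I|=k}\lambda_I\|P'u_I\|^2 .
$$
Write $J=I\cup\{j\}$ with $j=\max J>k$. The $T$-coordinate of $u_j\wedge u_I$ involves only the coordinates of $u_I$ indexed by subsets of $T$. Therefore
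$$
\|Pu_J\|=\|P(u_j\wedge P'u_I)\|\le\|P'u_I\|.
$$
Square this, multiply by $\lambda_j\lambda_I$, and enlarge the sum to all $j>k$ and all $k$-sets $I$. ∎

**Theorem 7 (The Worst Units Are Regressions).** If $\Sigma\succ0$ and $\dim U=k$, then
$$
\rho_k(U,\Sigma)=\max_{S,j,w}\ \frac{w^\top\Sigma w}{w_j^2\,\sigma^2_{j|S}}. \tag{3}
$$
The maximum is over $k$-sets $S$, indices $j\notin S$, and nonzero $w\in U^\perp$ supported on $S\cup\{j\}$. The quotient is $\infty$ if $w_j=0$.

The quotient in (3) has a direct meaning. The subspace implies a linear equation for variable $j$ in terms of the variables in $S$, and the quotient compares its mean squared error with that of least squares.

*Proof.* Let $K$ be the right side of (3). Lemma 4 with $F=F_S$ gives $\rho_k\ge K$.

For the converse, assume $K<\infty$. A change of units does not alter $K$, so it suffices to prove $L(U,\Sigma)\le K\tau_k(\Sigma)$.

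Let $A$ be an orthonormal basis matrix of $U$, and let $a_S$ be its minor on the rows $S$. Then $\sum_Sa_S^2=1$. For a $(k+1)$-set $T$, define $w^{(T)}$ by letting $\langle w^{(T)},z\rangle$ be the minor of $[z,A]$ on the rows $T$. This vector lies in $U^\perp$, is supported on $T$, and has coordinates $\pm a_{T\setminus\{j\}}$. Cauchy–Binet gives $\sum_T\langle w^{(T)},z\rangle^2=\operatorname{dist}(z,U)^2$, and hence
$$
L(U,\Sigma)=\sum_T\|Xw^{(T)}\|^2 .
$$

Put $\gamma_S=a_S^2/\det\Sigma_S$. Since $\sigma^2_{j|S}=\det\Sigma_{S\cup\{j\}}/\det\Sigma_S$, the definition of $K$ gives
$$
\|Xw^{(T)}\|^2\le K\det\Sigma_T\,\min_{S\subset T,\ |S|=k}\gamma_S .
$$
Let $\mathcal F_t$ consist of the sets $T$ for which this minimum exceeds $t$. Every $S\in\partial\mathcal F_t$ has $\gamma_S>t$. By Lemma 6,
$$
L(U,\Sigma)\le K\int_0^\infty\sum_{T\in\mathcal F_t}\det\Sigma_T\,dt
\le K\tau_k(\Sigma)\int_0^\infty\sum_{S:\,\gamma_S>t}\det\Sigma_S\,dt .
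$$
The last integral equals $\sum_Sa_S^2=1$. ∎

For $k=1$ and $U=\operatorname{span}(a)$, formula (3) reads
$$
\rho_1(U,R)=1+\max_{i\ne j}\frac{(a_j/a_i-R_{ij})^2}{1-R_{ij}^2}. \tag{4}
$$

**Corollary 8 (Diagonal Regression Is Minimax).** For two variables with correlation $r$, where $0<|r|<1$, the unique minimiser of $\rho_1$ is Frisch's diagonal regression line, of slope $\operatorname{sign}(r)\sqrt{\Sigma_{22}/\Sigma_{11}}$. The minimum is $2/(1+|r|)$.

*Proof.* By (4), the standardised slope $b$ must minimise $\max\{|b-r|,|b^{-1}-r|\}$. One of $b,b^{-1}$ has modulus at least $1$. So the maximum is at least $1-|r|$, with equality only for $b=\operatorname{sign}(r)$. ∎

### 4.2 The Geometric-Mean Subspace

From now on, $N=\binom pk$.

**Definition 9 (Geometric-Mean Subspace).** For $\Sigma\succ0$, a *geometric-mean subspace* is the range of a rank-$k$ matrix $A\in\mathbb R^{p\times k}$ that maximises
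$$
\frac{\big(\prod_{|S|=k}a_S^2\big)^{1/N}}{\det(A^\top\Sigma^{-1}A)},
$$
where the $a_S$ are the $k\times k$ minors of $A$.

The objective is a continuous function of the range of $A$, so a maximiser exists. A change of units multiplies the objective by a constant. Choosing one maximiser for each correlation matrix therefore defines a scale-invariant rule.

**Theorem 10 (A Data-Independent Guarantee).** Every geometric-mean subspace satisfies
$$
\rho_k(U,\Sigma)\le\frac1{\sin^2(\pi/2N)}\le N^2 .
$$
For $k=1$ and $k=p-1$ this is the best possible guarantee: $\Pi(p,k,k)=1/\sin^2(\pi/2p)$.

*Proof.* We use a lemma of M. Riesz (Borwein and Erdélyi, 1995, Section 5.1): a nonzero real trigonometric polynomial of degree at most $N$ has no zero at distance less than $\pi/2N$ from a point of maximum modulus.

**Upper bound.** Take $X=\Sigma^{1/2}$ and choose the basis $A=XG$ of $U$ with $G^\top G=I$. Among matrices with orthonormal columns, $G$ maximises the modulus of
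$$
f(G)=\prod_{|S|=k}\det\big(G^\top[x_i]_{i\in S}\big),
$$
and this maximum is positive.

We claim that every unit vector $z\in F_S$ makes an angle at most $\pi/2-\pi/2N$ with $\operatorname{range}G$. Suppose that $z\notin\operatorname{range}G$. Since $f(G)\ne0$, we can write
$$
z=g\sin\theta+h\cos\theta,\qquad 0<\theta<\pi/2,
$$
with unit vectors $g\in\operatorname{range}G$ and $h\perp\operatorname{range}G$. Rotate the basis so that $g$ is the first column of $G$. Let $G_t$ be obtained by replacing that column with $g\cos t-h\sin t$.

Then $f(G_t)$ is a trigonometric polynomial of degree at most $N$, with maximum modulus at $t=0$. It vanishes at $t=\theta$, because $G_\theta^\top z=0$. Hence $\theta\ge\pi/2N$, which proves the claim.

Now let $w$ be as in (3). The vector $Xw$ is orthogonal to $\operatorname{range}G$, so the claim gives
$$
|w_j|\,\sigma_{j|S}=\operatorname{dist}(Xw,F_S)\ge\|Xw\|\sin(\pi/2N).
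$$
Theorem 7 yields the upper bound.

**Lower bound for $k=1$.** Let $\theta=\pi/p$ and $x_i=(\cos i\theta,\sin i\theta)$. Suppose that $U=\operatorname{span}(a)$ has $\rho_1\le K$. Extend the indices by $x_{p+1}=-x_1$ and $a_{p+1}=-a_1$.

Some $i$ has $a_ia_{i+1}\le0$. There are then $w_i,w_{i+1}\ge0$ with sum $1$ and $w_ia_i+w_{i+1}a_{i+1}=0$. Apply (2) to this relation, with $F$ spanned by the variable of larger weight. We obtain $\cos(\theta/2)\le\frac12\sqrt K\sin\theta$, that is, $K\ge1/\sin^2(\pi/2p)$.

**Lower bound for $k=p-1$.** Choose linearly independent unit vectors $z_1,\dots,z_p\in\mathbb R^p$ within $\eta$ of the same equally spaced planar configuration. Let $\Sigma^{-1}$ be their Gram matrix, so that every $\sigma_{j|S}$ equals $1$.

Any $w\ne0$ can be written as $w_j=\langle z_j,y\rangle$, and then $w^\top\Sigma w=\|y\|^2$. Some $j$ has $|w_j|\le(\sin(\pi/2p)+\eta)\|y\|$. Apply (3) and let $\eta\to0$. ∎

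### 4.3 Sharpness in Every Rank

For intermediate $k$ we need variables whose $k$-element spans come within roughly $1/N$ of every direction. We build them from subset sums.

**Lemma 11 (Covering by Subset Sums).** Let $1\le r<q$ and $B=\binom qr$. There are an integer $n$ with $B/\log^4B\lesssim n\le B$ and elements $a_1,\dots,a_q\in\mathbb Z_n$ such that the sums $\sum_{i\in I}a_i$, $|I|=r$, cover $\mathbb Z_n$.

*Proof.* By taking complements, assume $r\le q/2$. Assume also that $B$ is large, since otherwise $n=1$ suffices.

Partition $\{1,\dots,q\}$ into $r$ blocks of size $b$ or $b+1$, where $b=\lfloor q/r\rfloor\ge2$. Call the first $t=\min\{r,\lceil\log_2\log B\rceil+1\}$ blocks *special*. Let $H$ be the product of their sizes, and let $Q$ be the number of $(r-t)$-subsets of the other elements.

The quotient $QH/B$ is the probability that a random $r$-set meets each special block exactly once. Expose these blocks in turn. If $r'\ge2$ blocks with $q'$ elements remain and the next has size $b'$, the conditional probability of success is
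$$
\frac{b'r'}{q'}\prod_{i=1}^{b'-1}\Big(1-\frac{r'-1}{q'-i}\Big)\ge\frac b{b+1}\Big(1-\frac1b\Big)^b\ge\frac16 .
$$
If $r'=1$, it is $1$. Thus $QH\ge6^{-t}B\gtrsim B/\log^3B$. Set $n=\lfloor QH/(2\log B)\rfloor$ and $\mu=Q/n$.

Choose the non-special $a_i$ independently and uniformly. If $t<r$, their $Q$ subset sums are uniform and pairwise independent. By the second moment method, some choice leaves uncovered a fraction at most $1/(1+\mu)$ of $\mathbb Z_n$. If $t=r$, the single empty sum satisfies the same bound.

Adding a special block of size $b'$ replaces the uncovered set by an intersection of $b'$ translates. For random translates, the expected density of the intersection is the $b'$-th power of the previous density. We can therefore make the final density at most $(1+\mu)^{-H}$.

We have $H\mu\ge2\log B$. If $t<r$, then $H\ge2^t\ge2\log B$, and if $t=r$, then $\mu\le1$. In both cases,
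$$
H\log(1+\mu)\ge\tfrac12H\min(\mu,1)\ge\log B.
$$
The final density is at most $1/B<1/n$, so nothing is uncovered. ∎

**Theorem 12 (The Price with $k$ Components).** For all $1\le k<p$,
$$
\frac{N^2}{\log^{10}N}\ \lesssim\ \Pi(p,k,k)\ \le\ \frac1{\sin^2(\pi/2N)} .
$$

*Proof.* Theorem 10 gives the upper bound and the case $k=1$. Since $\Pi(p,k,k)\ge1$, we may assume that $k\ge2$ and that $p$ is large.

Put $\ell=\lfloor p/k\rfloor$, $q=p-\ell$ and $B=\binom q{k-1}$. Then $q\ge k$, $B\ge q\ge p/2$, and
$$
1\ge\frac{\ell B}N=\frac{\ell k}p\prod_{i=1}^{\ell-1}\Big(1-\frac{k-1}{p-i}\Big)\ge\frac1{2e}.
$$
Apply Lemma 11 with $r=k-1$. As $p$ is large, $n\ge8$. Perturb the angles $\pi a_i/n$ slightly to obtain $\theta_1,\dots,\theta_q$ that are distinct modulo $\pi$. Every arc of length $2\pi/n$ in $\mathbb R/\pi\mathbb Z$ still contains a sum $\varphi_I=\sum_{i\in I}\theta_i$ with $|I|=k-1$.

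**Step 1: a dense set of directions.** We construct $\mathcal S\subset\mathbb R$, of size $\max(1,\ell-1)$, such that every line through the origin of the plane is within angle
$$
\delta\lesssim\frac{\log N}{n\ell}\lesssim\frac{\log^5N}N \tag{5}
$$
of a line spanned by one of the vectors
$$
v_{I,s}=(\cos\varphi_I,\ \sin\varphi_I+s\cos\varphi_I),\qquad s\in\mathcal S .
$$

For an integer $1\le h\le\ell$, take the numbers $(1+1/h)^i/(nh)$, $i\ge0$, up to the first that is at least $2nh$, together with their negatives. Since $nh\le N$, there are at most $\Lambda h\log N$ of them, for an absolute constant $\Lambda\ge1$. Set $h=\lfloor(\ell-1)/(\Lambda\log N)\rfloor$.

If $h=0$, then $\ell\lesssim\log N$, and any $\mathcal S$ containing $0$ satisfies (5). Otherwise let $\mathcal S$ contain the numbers just listed. In either case, pad $\mathcal S$ arbitrarily to the required size.

Suppose $h\ge1$, and consider a slope $z\in[0,nh]$. Choose $\varphi_I$ in $[\arctan z-2\pi/n,\arctan z]$ modulo $\pi$, and put $z_0=\tan\varphi_I\ge-1$. Then
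$$
0\le z-z_0\le\min\{2nh,\ 4\pi(1+z^2)/n\}.
$$
Round $z-z_0$ up to a term $s$ of the progression. The slope $z'=z_0+s$ of $v_{I,s}$ satisfies $0\le z'-z\le4\pi(1+z^2)/(nh)$. Hence $\arctan z'-\arctan z\le4\pi/(nh)$.

Negative slopes are treated symmetrically. A line steeper than $nh$ is within angle $1/(nh)$ of a line of slope $\pm nh$. Since $h\gtrsim\ell/\log N$, this proves (5).

**Step 2: the variables.** Let $E$ be the $(k+1)$-dimensional space of pairs $(f,t)$, where $f$ is a real binary form of degree $k-1$ and $t\in\mathbb R$. Let $\alpha(f)$ and $\beta(f)$ be the real and imaginary parts of $f(\sqrt{-1},-1)$. The $p$ variables are the following linear functionals on $E$:
$$
x_i=f(\cos\theta_i,\sin\theta_i)\quad(i\le q),\qquad
x'_s=t-\beta-s\alpha\quad(s\in\mathcal S),\qquad
\alpha\quad(\text{only if }\ell\ge2).
$$
Since $q\ge k$ and the angles are distinct, they span $E^*$.

Complete $\alpha,t$ to a basis $\alpha,t,\xi_1,\dots,\xi_{k-1}$ of $E^*$. Give $E$ the squared norm $\alpha^2+t^2+\eta^2\sum_i\xi_i^2$, and use it to identify functionals with vectors. Let $\Sigma$ be the Gram matrix of the variables.

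The form $f_I(u,v)=\prod_{i\in I}(u\sin\theta_i-v\cos\theta_i)$ has $\alpha(f_I)=\cos\varphi_I$ and $\beta(f_I)=\sin\varphi_I$. The $k$ independent variables $x_i$ $(i\in I)$ and $x'_s$ therefore span a hyperplane $F_{I,s}$ with normal $(f_I,\ \sin\varphi_I+s\cos\varphi_I)$. In orthonormal coordinates this normal is $(v_{I,s},O(\eta))$, and $v_{I,s}\ne0$.

Given a unit vector $y$, choose $v_{I,s}$ within angle $\delta$ of a line perpendicular to the first two coordinates of $y$. This shows that, uniformly in $y$,
$$
\min_{I,s}\operatorname{dist}(y,F_{I,s})\le\delta+O(\eta)\qquad(\eta\to0). \tag{6}
$$

**Step 3: every subspace fails.** Suppose that $\dim U=k$ and $\rho_k(U,\Sigma)\le K<\infty$. We first show that $\ker X\subset U^\perp$.

If a set $J$ of variables has rank exactly $k$, then (2) gives $U^\perp\cap\mathbb R^J\subset\ker X\cap\mathbb R^J$. The left side has dimension at least $|J|-k$, and the right side has dimension exactly $|J|-k$. So they are equal. A set of smaller rank extends to one of rank $k$. Hence $U^\perp$ contains every linear dependence supported on a set of rank at most $k$.

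In any dependence among our variables, the coefficients of the $x'_s$ sum to zero, so their total contribution is a multiple of $\alpha$. It is zero if $\ell=1$. The dependence thus splits into one among the $x'_s$ and $\alpha$, a set of rank at most $2\le k$, and one among the $x_i$ and $\alpha$, a set of rank $k$. This proves $\ker X\subset U^\perp$.

By counting dimensions, $U^\perp=\{w:Xw\in\mathbb Ry\}$ for some unit vector $y$. For any $I$ and $s$, express $y$ through the $k$ variables spanning $F_{I,s}$ and one variable outside it. The coefficient vector lies in $U^\perp$, and (2) becomes
$$
1\le\sqrt K\operatorname{dist}(y,F_{I,s}).
$$
Now apply (6) and Proposition 2, and let $\eta\to0$. We obtain $\Pi(p,k,k)\ge\delta^{-2}$, and (5) completes the proof. ∎

## 5 Scale Invariance with Extra Components

### 5.1 A Deterministic Criterion

The next lemma controls all systems of units through finitely many conditions that do not involve the units.

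**Lemma 13 (From Subsets to All Units).** Let $\Sigma=X^\top X\succ0$, let $G$ be a matrix with as many rows as $X$, and let $U=\operatorname{range}(X^\top G)$. Let $t\ge2k$ be an integer with $s=2t\le p$. For each $s$-set $S$, let $Q_S$ be an orthonormal basis matrix of $F_S$, and put $B_S=Q_S^\top GG^\top Q_S$. Suppose that every $B_S$ is invertible and that

- the mean eigenvalue of $B_S$ is at most $b$;
- the mean of the $k$ largest eigenvalues of $B_S^{-1}$ is at most $b$.

Then for every $C$ there is a $k$-dimensional subspace $V\subset CU$ with
$$
L(V,C\Sigma C)\le\Big(1+\frac{2b^4k}t\Big)\tau_k(C\Sigma C).
$$

*Proof.* Replacing $X$ by $XC$ replaces $U$ by $CU$ and leaves each $F_S$ unchanged. So we may take $C=I$. Put $Y=X^\top GG^\top X$, whose kernel is $U^\perp$.

For $|S|=s$, the arithmetic–geometric mean inequality gives
$$
\det Y_S=\det B_S\,\det\Sigma_S\le b^{2t}\det\Sigma_S.
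$$
For $|T|=t$, choose an $s$-set $S\supset T$. Then $\det Y_T/\det\Sigma_T$ is the determinant of a $t$-dimensional compression of $B_S$. By interlacing, it is at least the product of the $t$ smallest eigenvalues of $B_S$. Their reciprocals have mean at most $b$, so $\det Y_T\ge b^{-t}\det\Sigma_T$.

The ratios $e_r/e_{r-1}$ are nonincreasing in $r$, by Newton's inequalities. Hence
$$
\frac{e_s(Y)}{e_{s-1}(Y)}
\le\Big(\frac{e_{2t}(Y)}{e_t(Y)}\Big)^{1/t}
\le b^3\Big(\frac{e_{2t}(\Sigma)}{e_t(\Sigma)}\Big)^{1/t}
\le b^3\,\frac{e_{t+1}(\Sigma)}{e_t(\Sigma)}
\le\frac{2b^3}t\,\tau_k(\Sigma). \tag{7}
$$
The last step uses $(t+1-k)\,e_{t+1}(\Sigma)\le\tau_k(\Sigma)\,e_t(\Sigma)$. This holds because every $(t+1)$-set has at least $t+1-k$ elements greater than $k$.

Next, compute the gradient of $e_s$ at $Y$ in two ways. In coordinates it is $\sum_{|S|=s}\det(Y_S)[Y_S^{-1}]$, where the brackets denote padding by zeros. In an eigenbasis of $Y$ it is diagonal, and its $i$-th entry is the elementary symmetric polynomial of degree $s-1$ in the eigenvalues other than the $i$-th. It is therefore positive semidefinite and acts as $e_{s-1}(Y)$ on $\ker Y$.

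With the probability weights $\pi_S=\det Y_S/e_s(Y)$, this gives
$$
P_{U^\perp}\preceq\frac{e_s(Y)}{e_{s-1}(Y)}\sum_S\pi_S[Y_S^{-1}].
$$
Moreover, $X[Y_S^{-1}]X^\top=Q_SB_S^{-1}Q_S^\top$. So for any $Z$ with $k$ orthonormal columns, (7) and the second hypothesis give
$$
\|P_{U^\perp}X^\top Z\|_F^2\le\frac{2b^3}t\,\tau_k(\Sigma)\cdot kb .
$$

Let $Z$ consist of $k$ leading eigenvectors of $XX^\top$. Then
$$
\|X^\top-P_UX^\top ZZ^\top\|_F^2=\tau_k(\Sigma)+\|P_{U^\perp}X^\top Z\|_F^2 .
$$
Any $k$-dimensional $V\subset U$ containing the columns of $P_UX^\top Z$ has the required residual. ∎

### 5.2 The Optimal Number of Components

The span of independent draws from $\mathcal N(0,\Sigma)$ is scale invariant in distribution. One such span works in all units at once.

**Theorem 14 (Sufficiency).** There is an absolute constant $\Lambda_0$ with the following property. Let $K>1$ and $\Sigma\succ0$, and let
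$$
m\ge\Lambda_0\,\frac K{K-1}\;k\,\frac{\log(2Kp)}{\log(2Kk)} .
$$
Let $U$ be the span of $m$ independent $\mathcal N(0,\Sigma)$ vectors. Then, with probability at least $1-3(2Kk)^{-m/32}>0$, for every $C$ the space $CU$ contains a $k$-dimensional subspace $V$ with
$$
L(V,C\Sigma C)\le K\,\tau_k(C\Sigma C).
$$
In particular, $\Pi(p,k,\min(m,p))\le K$.

*Proof.* The case $m\ge p$ is trivial, so assume $m<p$. Take $X=\Sigma^{1/2}$ and $U=\operatorname{range}(XG)$, where $G\in\mathbb R^{p\times m}$ has independent $\mathcal N(0,1/m)$ entries. Put
$$
u=\tfrac1{16}\log(2Kk),\qquad b=304\,(2K)^{1/4},\qquad t=\Big\lceil\frac{2b^4k}{K-1}\Big\rceil,\qquad s=2t .
$$
Then $t\ge2k$ and $s\lesssim kK/(K-1)$. For large $\Lambda_0$ we therefore have $m\ge16s\ge64$ and $p^s\le e^{mu/2}$.

Fix an $s$-set $S$. The $m\times s$ matrix $\Gamma=G^\top Q_S$ has independent $\mathcal N(0,1/m)$ entries. Each of the following statements fails with probability at most $e^{-mu}$.

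(a) *$\|\Gamma\|_F\le\sqrt s+\sqrt{2u}$.* This is Gaussian concentration for the Frobenius norm.

(b) *At most $32u$ singular values of $\Gamma$ are below $1/4$.* Davidson and Szarek (2001, Theorem II.13) give
$$
\Pr\{\sigma_{\min}(\Gamma)\le1-\sqrt{s/m}-r\}\le e^{-mr^2/2}.
$$
So the set $\{\sigma_{\min}\ge1/2\}$ has probability at least $1/2$. By Gaussian isoperimetry, $\Gamma$ is within Frobenius distance $\sqrt{2u}$ of this set, except with probability $e^{-mu}$. The ordered vector of singular values is $1$-Lipschitz in the Frobenius norm, by Mirsky's inequality. Each singular value below $1/4$ thus contributes at least $1/16$ to the squared distance.

(c) *$\sigma_{\min}(\Gamma)^{-1}\le3e^{3u/2}$.* Halko, Martinsson and Tropp (2011, Proposition A.3) give, in this normalisation,
$$
\Pr\Big\{\sigma_{\min}(\Gamma)^{-1}\ge\frac{e\,m\,r}{m-s+1}\Big\}\le r^{-(m-s+1)}.
$$
Take $r=e^{3u/2}$ and use $m\ge16s$.

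By a union bound, (a)–(c) hold for all $S$ except with probability $3e^{-mu/2}=3(2Kk)^{-m/32}$.

On this event, the mean eigenvalue of $B_S=\Gamma^\top\Gamma$ is at most $2+4u/s\le2+u/k$. The mean of the $k$ largest eigenvalues of $B_S^{-1}$ is at most
$$
16+\frac{32u\cdot9e^{3u}}k\le16+\frac{288\,e^{4u}}k .
$$
Since $u/k\le e^{4u}/k\le(2K)^{1/4}$, both means are at most $b$. Lemma 13 now gives the main assertion. The bound on $\Pi$ follows from $L(CU,C\Sigma C)\le L(V,C\Sigma C)$ and Proposition 2. ∎

**Theorem 15 (Necessity).** If $K\ge1$, $m\ge1$ and $\Pi(p,k,m)\le K$, then
$$
m\ge\frac k9\cdot\frac{\log(2Kp)}{\log(2Kk)} .
$$

*Proof.* For the covariance chosen below, let $A\in\mathbb R^{p\times m}$ be a basis matrix of a subspace with $\rho_k\le K$.

**The case $k\ge2$.** Take $\Sigma=I$. By (2), whenever $A^\top w=0$ and $|S|\le k$,
$$
\|w\|_2\le\sqrt K\sum_{i\notin S}|w_i| .
$$
In particular, $\ker A^\top$ contains no nonzero $k$-sparse vector, so $m\ge k$.

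Give $\mathbb R^m$ the norm $\|y\|_*=\min\{\|v\|_1:A^\top v=y\}$. If $z$ is $k$-sparse and $A^\top v=A^\top z$, then $\|z-v\|_2\le\sqrt K\|v\|_1$. Hence $\|z\|_2\le2\sqrt K\,\|A^\top z\|_*$.

Put $h=\lfloor k/2\rfloor$. The points $A^\top\mathbf 1_S$ with $|S|=h$ lie in the $\|\cdot\|_*$-ball of radius $h$, and their pairwise distances are at least $1/\sqrt{2K}$. Comparing volumes gives
$$
(p/k)^{k/3}\le\binom ph\le\big(1+k\sqrt{2K}\big)^m\le(2Kk)^m .
$$
Together with $m\ge k$, this yields $4m\ge k\log(2Kp)/\log(2Kk)$.

**The case $k=1$.** Put $\eta=1/(5\sqrt K)$, and suppose that $p\ge(3/\eta)^{m+1}$. We may then choose the variables to form an $\eta$-net of the unit sphere in $\mathbb R^{m+1}$. For a unit vector $y$, define
$$
w_i(y)=(2\eta-\|y-x_i\|)_+-(2\eta-\|y+x_i\|)_+ .
$$
The map $w$ is continuous, odd and nowhere zero. By the Borsuk–Ulam theorem, $A^\top w(y)=0$ for some $y$.

Whenever $w_i\ne0$, the vector $\operatorname{sign}(w_i)x_i$ is within $2\eta$ of $y$. So (2) with $F=\mathbb Ry$ gives
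$$
\tfrac35\|w\|_1\le\langle Xw,y\rangle\le\|Xw\|\le2\eta\sqrt K\,\|w\|_1=\tfrac25\|w\|_1,
$$
a contradiction. Therefore $p<(15\sqrt K)^{m+1}\le(2K)^{8m}$, which implies the bound. ∎

**Corollary 16 (The Number of Invariant Components).** For all $1\le k<p$ and $K\ge2$, the least $m$ with $\Pi(p,k,m)\le K$ is
$$
\Theta\!\left(k\,\frac{\log(Kp)}{\log(Kk)}\right),
$$
with absolute implied constants. If $p\le(2k)^a$ and $0<\varepsilon\le1$, ratio $1+\varepsilon$ is achieved with $O(ak/\varepsilon)$ components.

## 6 Connections to Earlier Work

**Remark 17 (Neutral fitting).** Samuelson (1942) studied the bivariate diagonal regression axiomatically. Draper and Yang (1997) and Tofallis (2002) extended geometric-mean fitting to one equation in several variables. For $k=p-1$, Definition 9 minimises $w^\top\Sigma w/(\prod_iw_i^2)^{1/p}$, which is the Draper–Yang criterion. Theorem 10 shows that its global minimiser has the best possible worst-case ratio.

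**Remark 18 (Planks).** Through Theorem 7, the case $k=p-1$ of Theorem 10 corresponds to the zone theorem of Jiang and Polyanskii (2017). The device of maximising a product and locating the zeros of a trigonometric polynomial comes from Ortega-Moreno (2021), Zhao (2022), and Glazyrin, Karasev and Polyanskii (2023). What is added here is the lossless passage from transversality to residual variance in all units, and the lower bound in every rank.

**Remark 19 (Determinantal and combinatorial tools).** Ben-Tal and Teboulle (1990) control weighted least squares, for all weights, through square subsystems. Theorem 7 is in that spirit, but its benchmark is an eigenvalue problem that changes with the weights. For the family of all $(k+1)$-sets, Lemma 6 is the volume-sampling inequality of Deshpande et al. (2006). The last step of (7) appears in Guruswami and Sinop (2012), and the gradient identity in Rodomanov and Kropotov (2020). Lemma 11 adapts the method of Erdős and Rényi (1965). The volume comparison in Theorem 15 follows Do Ba et al. (2010).

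**Remark 20 (Sketching and robust PCA).** For one fixed system of units, $O(k/\varepsilon)$ Gaussian directions are known to suffice (Halko, Martinsson and Tropp, 2011). Kressner and Lam (2024) reuse a sketch along a parameter-dependent family of matrices. Theorem 14 gives a relative error bound at every point of an unbounded $p$-parameter family, with only logarithmic dependence on $p$. Fries et al. (2026) study worst-case PCA over the convex hull of finitely many covariances. Landy (2026) studies how the PCA eigensystem moves as scales vary.

## 7 Numerical Illustration

Formula (4) allows a check by hand. Take $p=3$ and $k=1$, with $R_{12}=1/2$ and $R_{13}=R_{23}=5/199$. The leading eigenvector of $R$ is exactly proportional to $(1,1,0.1)$. Table 1 compares it with two other unit-free lines.

**Table 1.** Worst-case residual relative to covariance PCA, over all units.

| Line, in standardised coordinates | $\rho_1$ |
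|---|---|
| IPCA, $(1,1,0.1)$ | $100.56$ |
| $(1,1,1)$ | $1.95$ |
| Geometric-mean line, for any $3\times3$ covariance (Theorem 10) | at most $4$ |

IPCA implies that the first variable is ten times the third, whereas least squares gives a slope of about $0.025$. By Theorem 7, this one regression accounts for its whole worst-case ratio.

## 8 Conclusion

Scale invariance is compatible with preserving variance, at a cost that can now be stated. With no extra components the residual may have to grow by a factor $\binom pk^{2-o(1)}$, and the geometric-mean subspace achieves this. A constant factor takes $\Theta(k\log p/\log(2k))$ components. Both guarantees are realised by the fitted subspaces of equivariant MAPCA metrics. IPCA with up to $p-2$ components has no finite guarantee.

Three questions remain. The first is whether the logarithms in Theorem 12 can be removed. The second is the exact dependence on $\varepsilon$ when $K=1+\varepsilon$ tends to $1$, where Theorems 14 and 15 differ by a factor of order $1/\varepsilon$. The third is computational: the subspace of Theorem 14 is cheap to generate, although our constants are large, but we give no efficient algorithm for Definition 9.
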